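# Efficient Binary Super-resolution with Filters of Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of binary spikes on a fine grid from filtered samples taken $D$ times more slowly. For a first-order autoregressive filter, Sarangi, Hattori, Komiyama and Pal gave a decoder that stores $2^D$ numbers, with a noise margin that varies erratically with the pole. We show that both difficulties disappear for filters of *infinite order*. This class contains every Gaussian and the filters with infinitely many regularly growing decay rates. Suppose that the filter is known, that $D$ is large, and that sampling extends $O(\sqrt D)$ samples beyond the signal. Then every binary signal is recovered exactly, with $\mathrm{poly}(D)$ operations per grid point, under adversarial noise of size $(4+\varepsilon)^{-D}$. No decoder tolerates $(2-\varepsilon)^{-D}$ on long signals. For Gaussian blur, a guarantee of optimal order holds in every dimension. For i.i.d. spikes of entropy $H$, we reach the Shannon limit $e^{-HD}$ in two ways. The first takes polynomial time and uses side information of arbitrarily small rate. The second applies to Gaussian filters with known random sampling jitter, uses no side information, and takes time $e^{\varepsilon D}$ per grid point. Both rest on an exact entropy formula for a random power series observed modulo a singular inner function.

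**Index Terms.** Binary super-resolution, spike deconvolution, decision feedback, Shannon limit, model spaces.

## I. Introduction

Localized events are often observed only after being blurred and coarsely sampled. Consider spikes $x[i]\in\{0,1\}$ on a grid of spacing $1/D$, and measurements

$$y[n]=\sum_{i=0}^{N-1}x[i]\,h(t_n-i/D)+w[n],\qquad |w[n]|\le e^{-bD}. \tag{1}$$

Here $h$ is a known filter, and $t_n=n\in\mathbb Z$ unless stated otherwise. There is one sample per $D$ unknowns, so the spikes can greatly outnumber the samples. This is the *extreme compression regime* of [1]. The parameter $b$ is the measurement precision in nats per grid point.

A counting argument shows that $b$ must be at least the entropy of the spikes. We ask how close a computationally efficient decoder can come to this limit.

### A. Related Works

Guarantees based on sparsity or non-negativity [2]–[4] need more samples than spikes. Sarangi et al. [1] showed that a binary prior removes this restriction for almost every AR(1) filter. Their decoder searches a table of size $2^D$. They raise the questions of efficient decoding, of the behavior of the noise margin, and of higher-order filters. Binary and integer priors have also been used with partial Fourier data [5], [6]. Lattice reduction solves random subset-sum problems in polynomial time, but its guarantee needs order $D^2$ bits of precision for $D$ unknowns [7].

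Our methods have several sources. Decision feedback is classical [8]. Predicting a finitely valued sequence from spectral information goes back to Szegő and Helson; see [9]. Lower bounds near $z=1$ for power series with bounded coefficients are due to Borwein, Erdélyi and Kós [10], and sums of squares were used for related extremal problems in [11].

The entropy argument adapts Hochman's idea that entropy hidden at fine scales must smooth a self-similar measure [12]. His inverse theorem concerns measures on the line, whereas our observation is infinite-dimensional. We replace it by the Kaimanovich–Vershik inequality [13], a Gaussian comparison and a factorization argument.

### B. Our Contributions

All results concern filters of infinite order (Definition 1) and large $D$. None excludes a set of exceptional filter parameters.

1. If $b>2\ln2$, every binary signal is recovered with $\mathrm{poly}(D)$ operations per grid point (Theorem 1). This is twice the necessary precision. For Gaussian blur in dimension $d$, the factor is $2^d$.
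2. As $D\to\infty$, all these filters emulate the same limiting measurement. We compute exactly how much it reveals about a random spike (Theorem 2).
3. For i.i.d. spikes of entropy $H$, the least rate of side information needed for exact recovery is $(H-b)_+$. A polynomial-time decoder attains it up to any $\varepsilon>0$ (Theorem 3).
4. For a Gaussian filter with any fixed amount of known random jitter, $b>H$ suffices without side information, in time $e^{\varepsilon D}$ per grid point (Theorem 4).

We do not obtain polynomial time at the Shannon limit without side information, and we do not treat filters of fixed finite order.

## II. Fundamental Limits and the Role of Memory

### A. Filters of Infinite Order

**Definition 1.** A filter has *infinite order* if it is of one of two types.

- **(G)** $h(t)=e^{-\mu t^2}$ for some $\mu>0$.
- **(E)** $|h(t)|\le Ce^{-|t|/C}$ for all $t$, and $h(t)=\sum_{k\ge1}a_ke^{-\tau_kt}$ for $t\ge1$. Here $\tau_1>0$, $\tau_{k+1}-\tau_k\ge\tau_*>0$, and $\tau_k\asymp k^s$ for some $s\geq1$. Both $|a_k|$ and $1/|a_k|$ grow at most polynomially.

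Type (E) contains $\operatorname{sech}t$. It also contains the infinite cascade of first-order filters with rates $k^2$, whose response is $2\sum_k(-1)^{k-1}k^2e^{-k^2t}$ for $t>0$.

For type (E) we decode from the last grid point to the first. To keep one notation, we reverse time, so that the expansion holds for $h(-t)$.

For images, we take $i\in\{0,\dots,N-1\}^d$, $n\in\mathbb Z^d$, $h(t)=e^{-\mu\|t\|^2}$ and $|w[n]|\le e^{-bD^d}$. Unless stated otherwise, $d=1$.

We count real arithmetic operations, comparisons, and evaluations of $\exp$ and $h$. Logarithms are natural. The letters $C$ and $\kappa$ denote positive constants independent of $D$ and $N$.

### B. The Shannon Limit

**Lemma 1.** *Let $h$ have infinite order, let the noise be i.i.d. uniform on its allowed interval, and let $N\ge D^{d+2}$. For any distribution of $x$, we have $I(x;y)\le(b+o(1))N^d$ as $D\to\infty$. For $d=1$, this holds for any fixed times $t_n\in[n,n+\frac12]$.*

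*Proof.* A sample whose noiseless value is bounded by $v_n$ contributes at most $\ln(1+v_ne^{bD^d})$. There are $(N/D+O(D^d))^d$ samples within distance $CD^d$ of the signal. Each contributes at most $bD^d+O(\ln D)$. The others contribute $o(N^d)$, because $h$ decays exponentially. ∎

### C. What an Infinite-Order Filter Measures

Identify a real sequence with its power series. For $\beta\ge0$, define

$$\Theta_\beta(z)=\exp\Big(-\beta\,\frac{1+z}{1-z}\Big),\qquad \mathcal K_\beta=(\Theta_\beta\,\ell^2)^\perp .$$

The function $\Theta_\beta$ is inner, so its shifts $z^t\Theta_\beta$ are orthonormal. The *model space* $\mathcal K_\beta$ increases with $\beta$ and is invariant under the backward shift $S^*$. Also $\mathcal K_0=\{0\}$.

These spaces arise as limits of exponential sums. For distinct $\alpha_1,\dots,\alpha_K\in(0,1)$, let

$$B(z)=\prod_k\frac{\alpha_k-z}{1-\alpha_kz}.$$

Then $(B\ell^2)^\perp$ consists of the sequences $\varphi_i=\sum_kd_k\alpha_k^i$. Each factor of $B$ equals $1-(1-\alpha_k)(1+z)/(1-\alpha_kz)$. Bounded convergence on the unit circle therefore gives

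$$\min_k\alpha_k\to1,\quad \prod_k\alpha_k\to e^{-\beta}\quad\Longrightarrow\quad B\to\Theta_\beta\ \text{ in }\ell^2. \tag{2}$$

Let $B_k$ be $B$ without its $k$th factor. Then $\langle\varphi,B_k\rangle=d_kB_k(\alpha_k)$ and $|B_k(\alpha_k)|\ge\prod_{l\ne k}|\alpha_l-\alpha_k|$. If the numbers $\ln\alpha_k$ are $\kappa/D$-separated, it follows that

$$|d_k|\le\|\varphi\|_2\,(CD)^K/B(0). \tag{3}$$

Write $n_j=\lfloor j/D\rfloor$.

**Lemma 2 (Emulation).** *Let $h$ have infinite order, $\beta,\delta>0$ and $\varphi\in\mathcal K_\beta\cap\ell^1$. For all large $D$ and every $j$, there are taps $g_j[n]$, supported on $O(\sqrt D)$ indices just below $n_j$, such that*

$$\|g_j\|_1\le e^{\beta D+o(D)},\qquad \sum_{i\ge0}\Big|\sum_ng_j[n]\,h\Big(t_n-\frac{j+i}D\Big)-\varphi_i\Big|\le\delta .$$

*The taps are computable in $\mathrm{poly}(D)$ operations. For type (G), this holds uniformly over $t_n\in[n,n+\frac12]$, and the support is $\{n_j-K,\dots,n_j-1\}$ with $K=\lfloor\sqrt{\beta D/\mu}\rfloor$.*

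*Proof.* See Appendix A. ∎

Suppose that the spikes before $j$ are known, and form the residual

$$r_j[n]=y[n]-\sum_{i<j}x[i]\,h(t_n-i/D).$$

Only $\mathrm{poly}(D)$ terms are needed to compute it to within the noise level. If $\beta<b$, Lemma 2 shows that $\langle g_j,r_j\rangle$ is within $\delta+o(1)$ of $\sum_{i\geq 0}\varphi_i\,x[j+i]$.

## III. Efficient Binary Super-resolution by Decision Feedback

We want a measurement in which the current spike outweighs all undecided spikes together. Squaring converts an explicit $\ell^2$ solution into the required $\ell^1$ solution.

**Lemma 3.** *Let $B$ be a nonconstant inner function with real coefficients. Put $\rho=B(0)^2$, $\psi=1-B(0)B$ and $\varphi_i=\psi_i^2/\psi_0^2$. Then $\psi\in(B\ell^2)^\perp$, $\varphi_0=1$, and $\sum_{i\ge1}\varphi_i=\rho/(1-\rho)$.*

*Proof.* The sequence $\psi$ is the orthogonal projection of $1$ onto $(B\ell^2)^\perp$. Hence $\|\psi\|_2^2=\psi_0=1-\rho$. ∎

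**Algorithm 1: Decision-feedback spike recovery**

*Input:* samples $y$, taps $g_j$, and a number $\theta<1$.

For each grid point $j$ in order:

1. Form the residual $r_j$ on the support of $g_j$, using the earlier decisions.
2. Set $\hat x[j]=1$ if $\langle g_j,r_j\rangle>(1+\theta)/2$, and $\hat x[j]=0$ otherwise.

**Theorem 1.** *Let $h$ have infinite order with $d=1$, or let $h$ be Gaussian with any $d\ge1$. If $b>2^d\ln2$ and $D\ge D_0(h,b,d)$, then Algorithm 1, with suitable taps, recovers every binary signal of every size under every admissible noise. It uses $\mathrm{poly}(D)$ operations per grid point. If $b<\ln2$, no decoder has this guarantee for large $D$ and $N\ge D^{d+2}$.*

*Proof.* The last claim is Lemma 1 with $x$ uniform.

*Gaussian, $d=1$.* Let $\lambda>\ln2$ and $q=e^{-2\mu/D}$. Let $B$ have zeros $q,\dots,q^J$, where $J$ is the least integer such that

$$\rho=e^{-2\mu J(J+1)/D}\le e^{-\lambda}.$$

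Thus $J=(1+o(1))\sqrt{\lambda D/(2\mu)}$, uniformly in $\lambda$. The sequence $\varphi$ of Lemma 3 has the form $\varphi_i=\sum_{k=2}^{2J}d_kq^{ki}$. Applying (3) to $\psi$ gives $\sum_k|d_k|\le e^{o(J^2)}$.

Put $\xi=j/D-n_j$. Then

$$h\Big(n_j-k-\frac{j+i}D\Big)=e^{-\mu(k+\xi)^2}\;q^{ki}\;e^{-2\mu\xi i/D-\mu i^2/D^2}.$$

Choose $g_j[n_j-k]=d_ke^{\mu(k+\xi)^2}$. The response $F(i)=\sum_ng_j[n]h(n-i/D)$ is non-negative for $i\ge j$, and

$$F(j)=1,\qquad\sum_{i>j}F(i)\le\frac1{e^\lambda-1},\qquad \|g_j\|_1,\ \|F\|_{\ell^1(\mathbb Z)}\le e^{(2+o(1))\lambda D}. \tag{4}$$

Take $\ln2<\lambda<b/2$ and $\theta=1/(e^\lambda-1)<1$. If the earlier decisions are correct, then $\langle g_j,r_j\rangle-x[j]$ lies in $[-o(1),\theta+o(1)]$. Induction on $j$ proves exact recovery.

*Gaussian, $d\geq2$.* Order the grid lexicographically, with the last coordinate most significant. Use the tensor product of the taps above, with parameters $\lambda_1>\ln2$ and $\lambda_r=2(1+\varepsilon)D\lambda_{r-1}$ for $2\le r\le d$.

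Consider the undecided points whose last differing coordinate is $r$. Their total absolute weight is at most

$$\frac1{e^{\lambda_r}-1}\prod_{r'<r}\|F_{r'}\|_1 .$$

For $r=1$, this is a constant $\theta<1$ and the weights are non-negative. For $r\ge2$, it is $o(1)$ by (4). The logarithm of the tap norm is at most $(1+o(1))(1+\varepsilon)^{d-1}2^d\lambda_1D^d$. The noise is therefore negligible when $\varepsilon$ and $\lambda_1-\ln2$ are small.

*Type (E).* Fix $\ln4<\beta<b$ and apply Lemma 3 to $\Theta_{\beta/4}$. The resulting $\varphi$ is non-negative, with $\varphi_0=1$ and $\theta=\sum_{i\ge1}\varphi_i<1$.

We claim that $\varphi\in\mathcal K_\beta$. By (2), it is the $\ell^1$ limit of the squares constructed above with $\mu=1$ and $\lambda=\beta/2$. These are orthogonal to all shifts of the Blaschke product with zeros $q,\dots,q^{2J}$. That product tends to $\Theta_\beta$, which proves the claim. Lemma 2 with $\delta<(1-\theta)/4$ now supplies the taps. ∎

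## IV. Decoding at the Shannon Limit

In this section the spikes are i.i.d. $\mathrm{Bern}(p)$, with $0<p<1$ and entropy $H$.

### A. An Exact Entropy Formula

Let $X=(X_i)_{i\ge0}$ be an infinite spike sequence. Let $\mathcal F_\beta$ be the $\sigma$-algebra generated by the variables $\sum_i\varphi_i(X_i-p)$ with $\varphi\in\mathcal K_\beta$. Define

$$\eta(\beta)=H(X_0\mid\mathcal F_\beta).$$

**Theorem 2.** *For every $\beta\ge0$, we have $\eta(\beta)=(H-\beta)_+$.*

*Proof.* The upper bound is proved in Appendix B. The lower bound follows from the proof of Theorem 3 below. ∎

Thus each nat of precision reveals one nat about the current spike, until that spike is determined. The formula involves neither $D$ nor $h$. A fixed finite number of measurements therefore extracts almost all of this information, which makes efficient decoding possible.

### B. Polynomial Time with Minimal Side Information

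Suppose that an encoder sees $x$ and sends a prefix-free message to the decoder, as in Slepian–Wolf coding [14]. We measure its length in nats.

**Theorem 3.** *Fix $p$, $b$ and $\varepsilon>0$. There is a linear-time encoder, independent of $h$ and $D$, with expected message length at most*

$$\big((H-b)_++\varepsilon\big)N+O(1).$$

*For every $h$ of infinite order and all large $D$, a decoder recovers every $x$ from $y$ and the message, under every admissible noise. It uses $\mathrm{poly}(D)$ operations per grid point. Conversely, if $N\ge D^3$, any scheme with exact recovery needs expected length at least $(H-b-o(1))N$.*

*Proof.* The converse follows from Lemma 1.

Fix $0<\beta<b$. Appendix A shows that $\mathcal K_\beta\cap\ell^1$ is dense in $\mathcal K_\beta$. By martingale convergence, there are $\varphi^{1},\dots,\varphi^{r}\in\mathcal K_\beta\cap\ell^1$ and a finite partition of $\mathbb R^r$ into boxes such that

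$$H(X_0\mid \text{the box containing }V)\le\eta(\beta)+\varepsilon,\qquad V=(\langle\varphi^{k},X\rangle)_{k\le r}.$$

We may choose the boundaries to have probability zero. Choose $\delta>0$ so that $V$ lies within $4\delta$ of a boundary with probability at most $\varepsilon$.

Let $V_j$ be the same vector formed from $x[j],x[j+1],\dots$, padded with zeros. Truncate the $\varphi^{k}$ to a fixed length $L_0$, obtaining $V_j'$ with $\|V_j'-V_j\|\le\delta$ for every $x$. Call $j$ *unsafe* if $V_j'$ lies within $3\delta$ of a boundary.

For each $j$, the encoder uses arithmetic coding [15] to send two symbols:

1. whether $j$ is unsafe, with model probability $\varepsilon$ for "unsafe";
2. the bit $x[j]$, with model probability $1/2$ if $j$ is unsafe, and otherwise with its conditional probability given the box of $V_j'$.

We perturb these conditional probabilities slightly to make them positive.

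The ideal code length at $j$ is a bounded function of $L_0$ consecutive spikes. Except at the last $L_0$ positions, its mean is at most $\eta(\beta)+O(\varepsilon\ln(1/\varepsilon))$. A coder of fixed precision adds at most $\varepsilon$ per position and $O(1)$ overall.

Given the earlier spikes, Lemma 2 lets the decoder estimate $V_j'$ to within $2\delta$. At every safe position it finds the encoder's box. It therefore always uses the correct model and decodes every bit.

We have attained every rate above $\eta(\beta)$, for every $b>\beta$. Comparison with the converse gives $\eta(\beta)\ge H-\beta$, the lower bound in Theorem 2. The upper bound in Theorem 2, with $\beta$ close to $b$ and $\varepsilon$ reduced, gives the stated length. ∎

### C. Recovery without Side Information

When $b>H$, the message is so short that all its values can be tried. Samples that the decoder has not used can then reject the wrong guesses. Random jitter makes this test reliable.

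Let $h$ be Gaussian. Fix $H<\beta<\beta'<\min(b,1.1\beta)$, and put

$$K=\lfloor\sqrt{\beta D/\mu}\rfloor,\qquad K'=\lfloor\sqrt{\beta' D/\mu}\rfloor,\qquad \xi_k=j/D-t_{n_j-k},\qquad\alpha_k=e^{-2\mu\xi_k/D}.$$

For $K<k\le K'$, the residual gives

$$s_k:=e^{\mu\xi_k^2}\,r_j[n_j-k]=\sum_{i\ge0}x[j+i]\,e^{-\mu i^2/D^2}\alpha_k^i+O(e^{-\kappa D}). \tag{5}$$

**Algorithm 2: Guess and verify**

*Input:* samples, sampling times, an integer $\Lambda$, and $\varepsilon_1>0$. Put $L=\Lambda D$.

For each grid point $j$ in order:

1. For each message of length at most $\varepsilon_1L$, run the decoder of Theorem 3 on positions $j,\dots,j+L-1$. This gives a candidate $x'$. Positions beyond the signal are set to zero.
2. Accept $x'$ if, for all $K<k\le K'$,
$$\Big|s_k-\sum_{i<L}x'[j+i]e^{-\mu i^2/D^2}\alpha_k^i\Big|\le\tfrac12e^{-\mu\Lambda K}.$$
3. Output $x'[j]$ from the first accepted candidate.

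**Lemma 4.** *Let the $t_n-n$ be i.i.d. uniform on $[0,\nu]$, for a fixed $0<\nu\le\frac12$. There are $\Lambda_0,\kappa_0>0$ such that the following holds for each fixed $\Lambda\ge\Lambda_0$ and all large $D$. If a power series $f$ has $|f_0|=1$ and $|f_i|\le1$ for all $i$, then*

$$\mathbb P\big(|f(\alpha_k)|\le e^{-\mu\Lambda K}\text{ for all }K<k\le K'\big)\le e^{-\kappa_0\Lambda D}.$$

*Proof.* See Appendix C. ∎

**Theorem 4.** *Let $h$ be Gaussian. Let the sampling times be as in Lemma 4, known to the decoder and independent of $(x,w)$. Suppose that $b>H$ and $\varepsilon>0$. For some $\kappa>0$ and all large $D$, Algorithm 2 with suitable parameters recovers $x$ exactly with probability at least $1-Ne^{-\kappa D}$. It uses at most $e^{\varepsilon D}$ operations per grid point and $\mathrm{poly}(D)$ working memory. If $b<H$, $D$ is large and $N\ge D^3$, then under uniform noise every decoder has error probability bounded away from zero.*

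*Proof.* The converse is Lemma 1 together with Fano's inequality.

Fix $\Lambda\ge\Lambda_0$ and $\varepsilon_1<\min(\kappa_0/2,\varepsilon/(2\Lambda))$. Choose the code of Theorem 3 to have rate below $\varepsilon_1/2$. We analyze step $j$ when it is given the true earlier spikes.

The code lengths are bounded and $L_0$-dependent. By Hoeffding's inequality, the true message is short enough to be tried with probability $1-e^{-\kappa D}$. The true candidate is then accepted, by (5), because the omitted tail is $O(De^{-2\mu\Lambda K})$.

Condition on $x$, on $w$, and on the times $t_n$ with $n\ge n_j-K$. By Lemma 2, this determines the list of at most $2e^{\varepsilon_1L}$ candidates. The test times remain independent and uniform. If a candidate with $x'[j]\ne x[j]$ is accepted, then

$$f(z)=\sum_{i<L}(x[j+i]-x'[j+i])\,e^{-\mu i^2/D^2}z^i$$

satisfies the event in Lemma 4. Some such candidate is accepted with probability at most $2e^{(\varepsilon_1-\kappa_0)\Lambda D}$.

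A union bound over $j$ proves the recovery claim. Processing the candidates one at a time gives the time and memory bounds. ∎

## V. Conclusion

For filters of infinite order and large $D$, binary super-resolution is possible in polynomial time with a constant number of bits of precision per unknown. The Shannon limit is attainable in polynomial time with side information of arbitrarily small rate. For jittered Gaussian samples, it is attainable in time $e^{\varepsilon D}$ per grid point with none. It remains open whether polynomial time suffices without side information when $H<b\le2\ln2$. The proof of Theorem 2 uses compactness, so it gives no explicit threshold for $D$ in Theorems 3 and 4.

## Appendix A: Proof of Lemma 2

**Step 1: Approximation by exponential sums.** For an inner function $B$ with real coefficients $B[i]$, let $M_B$ be the Hankel matrix $(B[i+l+1])_{i,l\ge0}$. Multiplication by $B$ is unitary on $\ell^2(\mathbb Z)$. Hence $M_B^2$ is the orthogonal projection onto $(B\ell^2)^\perp$, and this space is the range of $M_B$. Also $M_B(zu)=S^*M_Bu$.

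Let $P(z)=(1-z)^4$, and let $B$ vary as in (2). At $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, the first two $\omega$-derivatives of $B$ are uniformly $O(\omega^{-2})$ and $O(\omega^{-4})$. So $P(\bar z)B(z)$ has a uniformly bounded second derivative. Parseval's identity and Cauchy–Schwarz give

$$|(M_B(Pu))_i|\le C\|u\|_2/(i+1)^2. \tag{6}$$

The same bound holds for the limit $\Theta_\beta$. By (2) and (6), $M_B(Pu)\to M_{\Theta_\beta}(Pu)$ in $\ell^1$.

Now write $\varphi=M_{\Theta_\beta}u$. For $0<r<1$, put

$$W_r(z)=\frac{1-z}{1-rz}=1-(1-r)\sum_{l\ge0}r^lz^{l+1}.$$

On both $\ell^1$ and $\ell^2$, the operators $W_r(S^*)$ have norm at most $2$ and tend strongly to the identity as $r\to1$. Moreover,

$$W_r(S^*)^4\varphi=M_{\Theta_\beta}\big(Pu/(1-rz)^4\big).$$

This proves that $\mathcal K_\beta\cap\ell^1$ is dense in $\mathcal K_\beta$. With (6), it also shows that any $\varphi\in\mathcal K_\beta\cap\ell^1$ is within $\delta/2$, in $\ell^1$, of $M_{\Theta_\beta}(Pv)$ for a fixed polynomial $v$.

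It remains to realize $M_B(Pv)=(\sum_kd_k\alpha_k^i)_i$ up to $o(1)$ in $\ell^1$. The $d_k$ are found by solving a $K\times K$ Vandermonde system. In both cases below, $K=O(\sqrt D)$ and (3) gives $|d_k|\le e^{O(K\ln D)}$.

**Step 2: Type (G).** For $1\le k\le K$, put $\xi_k=j/D-t_{n_j-k}$ and $\alpha_k=e^{-2\mu\xi_k/D}$. The $\xi_k$ are $\frac12$-separated and $|\xi_k-k|\le1$, so (2) and (3) apply. The taps $d_ke^{\mu\xi_k^2}$ have total size at most $e^{\beta D+o(D)}$. Their response is $M_B(Pv)$ multiplied by $e^{-\mu i^2/D^2}$. By (6), this factor causes an $\ell^1$ error of $o(1)$.

**Step 3: Type (E).** Let $K$ be maximal with $\sum_{k\le K}\tau_k\le\beta D$, and put $K'=K+\lceil K^{2/3}\rceil$. Then

$$K\asymp D^{1/(s+1)},\qquad \tau_{K'}=o(D),\qquad \sum_{k\le K'}\tau_k=\beta D+o(D).$$

Put $\alpha_k=e^{-\tau_k/D}$, $v_k=e^{-\tau_k}$ and $\xi=j/D-n_j+1\in[1,2)$. Use the coefficients of a polynomial $R$ as taps at $n_j-1,n_j-2,\dots$. The response at $j+i$ is

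$$\sum_{k\ge1}a_ke^{-\tau_k\xi}R(v_k)\,\alpha_k^i .$$

Let $L_k$ be the Lagrange basis polynomials for $v_1,\dots,v_{K'}$. Choose

$$R=\sum_{k\le K}d_ka_k^{-1}e^{\tau_k\xi}L_k.$$

The first $K$ modes give the desired response, and the next $K'-K$ vanish.

We have $|v_k-v_l|\ge(1-e^{-\tau_*})\max(v_k,v_l)$ for $k\neq l$. For $k\le K$ and $m>K'$, it follows that

$$\|L_k\|_1\le C^{K'}e^{\sum_{l\le K'}\tau_l},\qquad |L_k(v_m)|\le C^{K'}e^{-\sum_{k<l\le K'}(\tau_l-\tau_k)}\le C^{K'}e^{-\tau_*K^{4/3}/2}.$$

The first bound gives $\|R\|_1\le e^{\beta D+o(D)}$. By the second, the modes beyond $K'$ have total $\ell^1$ norm at most $\exp(O(K\ln D)-\tau_*K^{4/3}/2)=o(1)$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

It suffices to prove the following.

**Claim.** *If $\beta>0$, $\eta(\beta)>0$ and $0<\delta<1$, then some $\beta'\in[0,\beta)$ satisfies $\eta(\beta')-\eta(\beta)\ge(1-\delta)(\beta-\beta')$.*

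Indeed, let $\beta_*$ be the infimum of the $\beta'$ satisfying this inequality. Since $\eta$ is non-increasing, $\beta_*$ satisfies it too. If $\beta_*>0$, the Claim applied at $\beta_*$ produces a smaller solution. Hence $\beta_*=0$, and $H-\eta(\beta)\ge(1-\delta)\beta$. Letting $\delta\to0$ gives the upper bound.

The idea behind the Claim is as follows. If $\eta(\beta)>0$, later spikes mask the remaining uncertainty about earlier ones. They then also mask a sum of many independent copies of that uncertainty, and hence a Gaussian perturbation. This perturbation turns out to act exactly as a reduction of $\beta$.

### A. A Finite Channel

Write $\Theta=\Theta_\beta$ and $\eta=\eta(\beta)$. Let $T_k$ be the $k\times k$ lower triangular Toeplitz matrix of $\Theta$. It is a contraction with determinant $e^{-\beta k}$. Since $\|\Theta\|_2=1$,

$$\epsilon_k:=k^{-1}\operatorname{tr}(I-T_k^\top T_k)\to0.$$

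Fix a large integer $M$. Let $m_0\to\infty$, with $m\in[m_0,2m_0]$ and $n\in[2Mm_0,3Mm_0]$ chosen below. Let $\sigma\to\infty$ so slowly that $\sigma\le m_0$ and $(\ln\sigma)\sup_{k\ge m_0}\epsilon_k\to0$.

Put $A=T_n^{-1}/\sigma$, and let $Z$ be standard Gaussian noise. For a random vector $V$ and a set $E$ of columns, define

$$J(V)=I(V;AV+Z),\qquad g(E)=\tfrac12\ln\det(I+A_E^\top A_E).$$

Thus $g(E)$ is the value of $J$ for a standard Gaussian vector on $E$. We write $J(V\mid\mathcal W)$ for the conditional mutual information. For independent vectors, data processing gives the Kaimanovich–Vershik inequality

$$0\le J(V+V'+V'')-J(V+V')\le J(V+V'')-J(V). \tag{7}$$

For $\lambda\in[0,1]$, concavity gives $\ln(\lambda+\sigma^{-2})\ge-2(1-\lambda)\ln\sigma$. Therefore

$$\beta k-k\epsilon_k\ln\sigma\le\tfrac12\ln\det(I+\sigma^{-2}T_k^{-\top}T_k^{-1})\le\beta k+\frac k{2\sigma^2}. \tag{8}$$

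All but $o(n)$ singular values of $A$ are at most $2/\sigma$. So, for each fixed $Q$,

$$\tfrac12\ln\det(I+(Q+1)A_E^\top A_E)=g(E)+o(m). \tag{9}$$

### B. Local Limits

Fix integers $0\le k\le l$ and $c\geq1$, and consider the following experiment. The input consists of i.i.d. digits on $[0,c)$ and an independent standard Gaussian nuisance on $[-l,-k)$. It is convolved with $1/(\sigma\Theta)$ and observed in unit Gaussian noise at all times before $c$.

For standard Gaussian digits, let $\mathsf C(k,l,c)$ be their posterior covariance, extended by the identity to $\ell^2$. Call $-\frac12\ln\mathsf C_{00}$ the *gain*. For the digits $X$, call $H(X_0\mid\text{output})$ the *equivocation*.

A sequence of experiments is *stable* if $c\to\infty$ and $\mathsf C(k,l,c)-\mathsf C(k+1,l+1,c-1)\to0$ weakly.

**Lemma 5.** *Along a stable sequence, every limit point $(\beta',\eta')$ of the gain and equivocation satisfies $0\le\beta'\le\beta$ and $\eta'\le\eta(\beta')$.*

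*Proof.* Pass to a subsequence along which the covariances have a weak limit $\mathsf C$. Without nuisance, the covariance is

$$T_c(T_c^\top T_c+\sigma^{-2}I)^{-1}T_c^\top\succeq T_cT_c^\top/(1+\sigma^{-2}).$$

Nuisance only increases it. Hence $T_\Theta T_\Theta^*\preceq\mathsf C\preceq I$, where $T_\Theta$ is multiplication by $\Theta$.

Conditioning on the first digit and shifting turns $(k,l,c)$ into $(k+1,l+1,c-1)$. Let $f$ be the first column of $\mathsf C$ divided by $\sqrt{\mathsf C_{00}}$. Stability and the Schur complement formula give $\mathsf C=ff^\top+S\mathsf CS^*$. Iterating,

$$\mathsf C=\sum_{t\ge0}(S^tf)(S^tf)^\top.$$

Testing the operator inequalities on the vectors $(\bar z^i)_i$ gives $|\Theta(z)|\le|f(z)|\le1$ in the unit disc. So $-\ln|f|$ is a non-negative harmonic function, dominated by $\beta$ times the Poisson kernel at $1$. The Herglotz representation forces $f=\Theta_{\beta'}$ with $\beta'\le\beta$. This $\beta'$ is the limiting gain, and $\mathsf C$ vanishes on $\mathcal K_{\beta'}$.

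Consequently, each functional in $\mathcal K_{\beta'}$ has a linear estimator whose mean square error tends to zero. The same estimator works for the centered digits $X-p$, whose variance is at most $1$.

By martingale convergence, there is a predictor of $X_0$ with expected log loss at most $\eta(\beta')+\varepsilon$ that depends continuously on finitely many of these functionals. We may take it bounded away from $0$ and $1$. Feeding it the estimates gives $\eta'\le\eta(\beta')+\varepsilon$. ∎

We now choose $m$ and $n$. The covariance is monotone in each of $k,l,c$ in the semidefinite order. Hence so is the bounded quantity $\sum_i2^{-i}\mathsf C_{ii}$. Its absolute one-step increments, summed over all triples of size $O(m_0)$, total $O(m_0^2)$. A semidefinite increment tends weakly to zero whenever this quantity's increment tends to zero.

Averaging over $(m,n)$, we find a pair for which the increments along the experiments

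$$(i-m,\ i,\ n-i),\qquad m\le i<n, \tag{10}$$

total $O(1)$. After discarding $o(m)$ indices, every sequence drawn from (10) is stable. The same is true of the experiments $(0,0,m-i)$ with $i<m$, since without nuisance the covariance depends only on $c$.

### C. The Information in a Short Block

For $\ell\le c$, define $\gamma(\ell,c)$ by

$$e^{2\gamma(\ell,c)}=\min\big\{\|u\|_2^2+\sigma^{-2}\|T_c^{-1}u\|_2^2:\ u_0=1,\ \operatorname{supp}u\subset[0,\ell)\big\}.$$

Then $e^{-2\gamma(\ell,c)}$ is the posterior variance of the first of $\ell$ Gaussian digits, given $c$ outputs. The function $\gamma$ decreases in $\ell$ and increases in $c$. Put $\gamma_i=\gamma(m-i,n-i)$. The chain rule gives $\sum_{i=j}^{m-1}\gamma_i=g([j,m))$.

**Lemma 6.** *For large $m_0$:*

1. *$\gamma_i\le2(\beta+1)n/(m-i)$.*
2. *For each fixed $\varepsilon>0$, there is $\kappa>0$ such that $g([m-\ell,m))\le\varepsilon n$ for $\ell=\lfloor\kappa n\rfloor$.*
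3. *$g([0,m))\ge\omega(M)\,m$, where $\omega(M)\to\infty$ as $M\to\infty$.*

*Proof.* (1) For every $\ell\le m-i$, we have $\gamma_i\le\gamma(\ell,n+\ell)$. Sum over $\ell$, and use the chain rule and (8).

(2) Translate the block to $[0,\ell)$. The log determinant is subadditive over groups of rows. By (8), the first $\ell$ rows contribute at most $(\beta+1)\ell$.

The only singularity of $1/\Theta$ on the Riemann sphere is at $1$. So, for $\ell\le t<n$, the residue theorem gives

$$(T_n^{-1}u)_t=\frac1{2\pi \mathrm i}\oint_{|s|=n^{-1/2}}e^{\beta\coth(s/2)+ts}\,u(e^{-s})\,ds .$$

These rows therefore form a matrix of norm at most $e^{C\sqrt n}$.

Let $k=\lceil\varepsilon'\sqrt n\rceil$, and suppose that $\sum_iu_ii^j=0$ for $0\le j<k$. For small $\kappa$, Taylor's formula gives $|u(e^{-s})|\le2\|u\|_1(e\kappa/\varepsilon')^k$ on the contour. If $\kappa$ is small enough, the matrix has norm at most $1/n$ on this subspace of codimension $k$. These rows then contribute at most $Ck\sqrt n+1\le C'\varepsilon'n$. Choose $\varepsilon'$ small, and then $\kappa$.

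(3) Put $c=n-m$ and $\gamma=\gamma(m,c)$, so that $\gamma\le\gamma_i$ for all $i$. We may assume that $e^\gamma\le m$. The minimizer satisfies $u=\Theta v-z^c\tilde v$, with $\|v\|_2,\|\tilde v\|_2\le\sigma e^\gamma\le m^2$.

Let $r=c^{-1/2}$ and $R=M^{3/4}r$. The last identity gives

$$\ln|u(e^{-s})|\le-\kappa\sqrt c\qquad\text{for }|s-2r|\le r,$$

where $\kappa$ depends only on $\beta$. Since $\deg u<m$, we also have

$$\ln|u(e^{-s})|\le mR+2\ln m\le3M^{-1/4}\sqrt c\qquad\text{for }|s-2r|\le R.$$

For large $M$, Hadamard's three-circles theorem yields $\ln|u(e^{-s})|\le-\kappa'\sqrt c/\ln M$ for $|s-2r|\le R/2$. This covers an arc of the unit circle of length $R/2$. Jensen's inequality and $u(0)=1$ now give

$$0\le-\frac{\kappa'M^{3/4}}{4\pi\ln M}+\frac12\ln(1+\|u\|_2^2).$$

Since $\|u\|_2\le e^\gamma$, this proves (3). ∎

### D. Proof of the Claim

Let $X_L$ and $X_R$ be the parts of $X$ on $[0,m)$ and $[m,n)$. Put $g_L=g([0,m))$ and $Y=A(X_L+X_R)+Z$. Let $W$ be a copy of the first $m$ outputs, with fresh noise. The constants $C_1,C_2,C_3$ below depend only on $\eta$.

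**Step 1: Later spikes mask earlier ones.** Row $t$ of $T_n^{-1}$ has the same inner products with the shifts of $\Theta$ as $z^t\Theta$ does. It therefore differs from $z^t\Theta$ by an element of $\mathcal K_\beta$. So each output is the sum of an $\mathcal F_\beta$-measurable term, a term of variance at most $\sigma^{-2}$, and unit noise. Hence

$$I(X;Y,W\mid\mathcal F_\beta)\le n/\sigma^2=o(m).$$

Since $S^*\mathcal K_\beta\subset\mathcal K_\beta$, we have $H(X_i\mid X_{<i},\mathcal F_\beta)\ge\eta$. It follows that

$$H(X_i\mid X_{<i},Y,W)\ge\eta-\zeta_i,\qquad\zeta_i\ge0,\qquad\sum_{i<n}\zeta_i=o(m). \tag{11}$$

Now consider the experiments $(0,0,m-i)$. Their gains are at most $\beta+o(1)$, and by (8) they sum to $\beta m+o(m)$. So all but $o(m)$ of the gains equal $\beta+o(1)$. Lemma 5 gives $H(X_L\mid W)\le\eta m+o(m)$. Together with (11), this yields

$$J(X_R+X_L\mid W)-J(X_R)=I(X_L;Y\mid W)=o(m), \tag{12}$$

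$$J(X_R)\le(n-m)(H-\eta)+o(m). \tag{13}$$

**Step 2: Adding many copies.** Take a fixed number $Q$ of independent copies of $(X_L,W)$. Let $U$ be the sum of the copies of $X_L$, and let $\mathcal W$ collect the copies of $W$. By (7) and (12),

$$J(X_R+U\mid\mathcal W)\le J(X_R)+o(m). \tag{14}$$

Condition on $\mathcal W$ and on the digits before $i$ in every copy. Then $U_i$ is a sum of independent Bernoulli variables, whose parameters $\pi_1,\dots,\pi_Q$ are themselves i.i.d.

By (11), their expected entropy is at least $\eta/2$ for all but $o(m)$ indices $i$. For these indices, $\sum_j\pi_j(1-\pi_j)\ge\kappa Q$ with probability at least $1-e^{-\kappa Q}$, where $\kappa$ depends only on $\eta$. A sum of independent Bernoulli variables with variance $v$ has point masses $O(v^{-1/2})$. The chain rule therefore gives

$$H(U\mid\mathcal W)\ge m\big(\tfrac12\ln Q-C_1\big)-o(m).$$

Unconditionally, the $U_i$ are i.i.d. with variance at most $Q$. So $U_i$ can be estimated linearly from $U_{<i}$ and $AU+Z$ with mean square error at most $Qe^{-2\gamma_i}$. An integer variable estimated with mean square error $v$ has conditional entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Consequently,

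$$J(U\mid\mathcal W)\ge\sum_{i<m}\min\big(\gamma_i,\tfrac12\ln Q\big)-C_2m-o(m).$$

Apply Lemma 6(2) with $\varepsilon=1/(3M)$. Then the last $\lfloor\kappa n\rfloor$ of the $\gamma_i$ sum to at most $m$. By Lemma 6(1), we can choose $Q$ so that $\frac12\ln Q$ exceeds all the others. Thus

$$J(U\mid\mathcal W)\ge g_L-C_3m-o(m). \tag{15}$$

**Step 3: Replacing the sum by a Gaussian.** Let $G$ be an independent standard Gaussian vector on $[0,m)$. The Gaussian entropy bound and (9) give $J(U+G\mid\mathcal W)\le g_L+o(m)$. By (7), (14) and (15),

$$\begin{aligned}J(X_R+G)&\le J(X_R+U+G\mid\mathcal W)\\&\le J(X_R+U\mid\mathcal W)+J(U+G\mid\mathcal W)-J(U\mid\mathcal W)\\&\le J(X_R)+C_3m+o(m).\end{aligned} \tag{16}$$

**Step 4: Comparing gains and equivocations.** Let $\beta_i$ and $\eta_i$ be the gains and equivocations of the experiments (10). The chain rule gives

$$J(X_R+G)=g_L+\sum_{i=m}^{n-1}(H-\eta_i),\qquad g([0,n))=g_L+\sum_{i=m}^{n-1}\beta_i .$$

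Using (8), (13) and (16), we obtain

$$\sum_i(\eta_i-\eta)\ge g_L-C_3m-o(m),\qquad\sum_i(\beta-\beta_i)\le g_L+o(m).$$

Suppose that the Claim is false. By Lemma 5,

$$\eta_i-\eta\le(1-\delta)(\beta-\beta_i)+o(1)$$

uniformly outside $o(m)$ indices. The terms at the remaining indices are bounded. Summing gives $\delta g_L\le C_3m+o(m)$. Since $C_3$ does not depend on $M$, this contradicts Lemma 6(3) when $M$ is large. ∎

## Appendix C: Proof of Lemma 4

Put $F(\xi)=f(e^{-2\mu\xi/D})$. Recall that $K^2\asymp D$ and $K'-K\asymp K$. Constants do not depend on $f$ or $\Lambda$.

We first find a point where $F$ is not too small, following the approach of [10]. Let $r=e^{-2\mu K/D}$, and consider the circle with diameter $[-\frac12,r]$. At angle $\omega$ from $r$ on this circle,

$$|f(z)|\le1/(1-|z|)\le C/\omega^2.$$

So $\ln^+|f|$ has bounded integral with respect to harmonic measure from $0$. An arc of length $\kappa K/D$ around $r$ has harmonic measure of order $K/D$. Since $|f(0)|=1$, subharmonicity gives a point $\zeta$ with

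$$|\zeta-K|\le K/100,\qquad|F(\zeta)|\ge e^{-CK}.$$

We have $|F|\le CD$ on $|\xi-\zeta|\le0.9K$. By Jensen's formula, $F$ has at most $CK$ zeros $z_l$ in $|\xi-\zeta|<0.6K$. Divide by their Blaschke product for that disc and apply Harnack's inequality. This gives

$$|F(\xi)|\ge e^{-CK}\prod_l\frac{|\xi-z_l|}{2K}\qquad\text{for }|\xi-\zeta|\le0.2K. \tag{17}$$

Each test point $\xi_k$ is uniform on an interval $I_k$ of length $\nu$ inside this last disc. The $I_k$ are consecutive unit translates of one another. Assign a zero to $k$ if its real part lies in the half-open unit interval concentric with $I_k$. Each zero is assigned at most once, and it is at distance at least $1/4$ from every $I_k$ to which it is not assigned.

For a fixed zero $z_l$, the sum of $\ln(2K/\operatorname{dist}(z_l,I_k))$ over these other $k$ is $O(K)$. By Markov's inequality, there is a constant $C_*$ such that at least half of the indices $k$ have both of the following properties:

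- at most $C_*$ zeros are assigned to $k$;
- the remaining zeros contribute a factor of at least $e^{-C_*K}$ to (17), everywhere on $I_k$.

This set of indices depends on $f$ but not on the test points.

Let $k$ be such an index and let $\Lambda$ be large. If $|F(\xi_k)|\le e^{-\mu\Lambda K}$, then $\xi_k$ lies within $2Ke^{-\mu\Lambda K/(2C_*)}$ of one of at most $C_*$ fixed points. For large $D$, this has probability at most $e^{-\mu\Lambda K/(3C_*)}$. The $\xi_k$ are independent, and there are at least $(K'-K)/2$ such indices. Multiplying the probabilities gives $e^{-\kappa_0\Lambda D}$. ∎
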